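# The Thresholding Complexity of Sparse Recovery and an Optimal Support Pursuit Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods such as stochastic recursive gradient support pursuit (SRGSP) save hard thresholding operations by taking many gradient steps between them. We determine how far this idea can go. In our oracle model, all computation that does not depend on the coordinate system is free, and coordinates are reached only through thresholding calls. For $n$ Gaussian measurements of an $s$-sparse vector in $\mathbb R^d$, we prove matching upper bounds and unconditional lower bounds. First, for algorithms that select at most $sd^{o(1)}$ coordinates in total, exact recovery has a sharp threshold at $n=2s_{\rm e}\log(d/s)$, however many calls are made. Here $s_{\rm e}\le s$ is an explicit effective sparsity of the signal. Second, at subpolynomial sparsity, one explicit recursion describes which coordinates can be found in any given number of calls, for every signal and noise level. Third, with $\Theta(s\log d)$ measurements above the threshold, the worst-case number of calls needed for relative error $\varepsilon$ is $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Stagewise support pursuit attains all three bounds.

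**Keywords:** sparse learning; hard thresholding; support pursuit; oracle complexity; phase transition

## 1. Introduction

Sparse representation describes a signal by a few columns of a dictionary. Its basic statistical model is

$$y=Ax+\sigma a_0,\qquad \|x\|_0\le s, \tag{1}$$

where $A=[a_1,\dots,a_d]\in\mathbb R^{n\times d}$ and $a_0\in\mathbb R^n$ have independent $N(0,1)$ entries, $x\ne0$ is fixed, and $\sigma\ge0$. Without noise, exhaustive search recovers $x$ from $s+1$ measurements. Practical methods instead apply gradient steps and thresholding to

$$\min_v \|y-Av\|^2,\quad\text{s.t. } \|v\|_0\le s. \tag{2}$$

### 1.1. Methods with Few Hard Thresholding Operations

Iterative hard thresholding [2] and its variance reduced version [5] threshold after every gradient step. CoSaMP [3] and GraSP [4] solve a restricted problem between support updates. Shang et al. [1] proposed SRGSP, which runs a whole epoch of stochastic recursive gradient steps before thresholding. They argued that this lowers the cost and preserves gradient information. Delayed thresholding also appears in [6,9], and the number of thresholding operations is used as a complexity measure in [7,8].

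For well-conditioned problems, the best of these analyses give $O(\log(1/\varepsilon))$ thresholding operations. Exact least squares steps also give termination in $O(s)$ operations [3]. These are upper bounds for particular methods, and they leave open the question behind [1]. If arbitrarily much work is allowed between thresholding operations, how few operations suffice, and can that work replace measurements?

### 1.2. Our Contributions

We let the algorithm know the whole objective in (2), but in a randomly rotated frame. A thresholding call reveals the basis vectors that it selects. The *budget* $K$ bounds the number of distinct basis vectors revealed. Under the growth conditions stated in Sections 4 and 5, our results are as follows.

1. **A sharp sample threshold.** With $n\le(2-\delta)s_{\rm e}\log(d/K)$, exact recovery has exponentially small probability for any number of calls (Theorem 4). With $n\ge(2+\delta)s_{\rm e}\log(d/s)$, a polynomial-time method succeeds with budget $2s$ (Theorem 2).
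2. **The optimal progress of every call.** A deterministic peeling recursion bounds what any algorithm can find in $t$ calls, and stagewise pursuit follows the same recursion (Theorems 1 and 3). The bounds agree up to a factor $1+o(1)$ in $n$ when $n,K=d^{o(1)}$. They agree up to a constant factor when $n,K\le d^\theta$ with $\theta<1/2$.
3. **The optimal convergence rate.** With $\beta=s\log d/n$, the best worst-case squared relative error after $R$ calls is $(\Theta(\beta)/R)^R$ (Theorems 2 and 5). Thus linear convergence is not optimal.

Section 2 reviews related work, and Section 3 presents the model and the method. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. All proofs are in the appendices.

## 2. Related Work

### 2.1. Notation

We write $S=\operatorname{supp}(x)$, $\|\cdot\|$ for the Euclidean norm, and $x_V$, $A_V$ for restrictions to an index set $V$. The operator $\mathcal H_k$ keeps the $k$ largest entries in magnitude. Limits are taken as $d\to\infty$, and $n,s,K,x,\sigma$ may depend on $d$. "With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ depend only on parameters declared fixed.

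The *effective sparsity* of $x$ is

$$s_{\rm e}=\max_{\emptyset\ne V\subseteq S}\frac{\|x_V\|^2}{\|x_V\|_\infty^2}\in[1,s]. \tag{3}$$

It equals $s$ for a *flat* signal, which has $s$ nonzero entries of equal magnitude.

### 2.2. Greedy Pursuit with Gaussian Measurements

Tropp and Gilbert [10] showed that orthogonal matching pursuit needs $O(s\log d)$ measurements. Fletcher and Rangan [11] obtained $2s\log(d-s)$ and asked how unequal magnitudes help. Signal-dependent sufficient conditions appear in [12]. The threshold of basis pursuit is asymptotic to $2s\log(d/s)$ [13].

Our method is stagewise orthogonal matching pursuit [14] with a new threshold schedule. Ratios like (3) and peeling recursions are familiar from successive decoding [15,16], and a related state evolution describes message passing at sublinear sparsity [17]. Our upper bounds use the leave-out argument of [10], the Brownian structure that [11] found for columns outside the support, and Gaussian conditioning as in [18].

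### 2.3. Lower Bounds for Sparse Regression

Rotation-invariant algorithms need $\Omega(d)$ samples even for sparse targets [19,20]. This corresponds to making no calls, and we take the random rotation from that work.

Evidence for a barrier at order $s\log(d/s)$ includes the failure of the Lasso [21], the overlap gap property below a small constant multiple of $s\log d$ [22], and low-degree bounds for a related detection problem [23]. General first-order methods have been bounded for a fixed number of iterations in the proportional regime [24]. To our knowledge, no earlier result gives the sharp threshold, or the optimal number of thresholding operations, for a class with unlimited intermediate computation and arbitrary selection scores.

## 3. Our Oracle Model and Support Pursuit Method

**Definition 1** (Thresholding algorithm). *Let $U=[u_1,\dots,u_d]$ be a Haar orthogonal matrix independent of $(A,a_0)$. The algorithm receives $y$ and $B=AU^T$, and may perform any measurable randomized computation.*

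*A* call *specifies a score $\varphi:\mathbb R^d\to\mathbb R$ and an integer $k$. The oracle ranks the vectors $u_j$ with $\varphi(u_j)>0$ by decreasing score and returns the first $k$, or all of them if there are fewer. Independent uniform labels break ties and are returned with the vectors. Indices are not returned.*

*Let $T_t$ be the set of indices of the vectors returned in the first $t$ calls. The estimate of $Ux$ after $t$ calls must lie in the span of these vectors. The run is within budget $K$ while $|T_t|\le K$.*

We report estimates in the original frame, so the squared error after $t$ calls is at least $\|x_{S\setminus T_t}\|^2$. The restriction on the output is mild. Applying $\mathcal H_s$ to a dense estimate costs one call and $s$ units of budget, and at most doubles the error.

The objective (2) becomes $\|y-Bw\|^2$ in the variable $w=Uv$. Hence full, stochastic and recursive gradient steps are free, as are momentum and preconditioning by $(AA^T)^{-1}$. Since $Bu_j=a_j$, so is any computation on revealed columns, including best subset selection.

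The operation $\mathcal H_k(v)$ is the call $\varphi(u)=|\langle u,Uv\rangle|$. Soft thresholding and the selection step of forward regression are also single calls. The model therefore contains the least squares versions of the methods in [1–5,10,14], started at zero. An outer iteration of SRGSP uses one call and at most $2s$ units of budget, whatever the length of its inner loop.

A *stagewise pursuit* starts from $T_0=\emptyset$. In round $t=0,1,\dots$ it computes the least squares fit $\hat x^t$ supported on $T_t$ and the residual $r_t=y-A\hat x^t$. It then sets

$$T_{t+1}=T_t\cup\{j:|a_j^Tr_t|>\lambda_t\|r_t\|\}, \tag{4}$$

where $\lambda_t>0$ is a function of $\|r_0\|,\dots,\|r_t\|$. This is one call, with $\varphi(u)=|\langle Bu,r_t\rangle|-\lambda_t\|r_t\|$ and $k=d$.

A high threshold avoids false selections but can stall near the optimal sample size. Algorithm 1 lowers the threshold for one round whenever progress is slow.

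> **Algorithm 1: Two-Threshold Support Pursuit**
>
> **Input:** sparsity $s$, parameter $\eta\in(0,1/4]$, number of rounds $R$.
>
> **Initialize:** $T_0=\emptyset$, $r_0=y$.
>
> **For** $t=0,\dots,R-1$:
>
> 1. Call round $t$ *low* if $t\ge1$, round $t-1$ was high, $\|r_t\|>\|r_{t-1}\|/2$, and fewer than $\log d$ earlier rounds were low. Otherwise call it *high*.
> 2. Set $\lambda_t=(1+\eta)\sqrt{2\log(d/s)}$ in a low round, and $\lambda_t=\sqrt{6\log d}$ in a high round.
> 3. Update the support by (4), and compute $\hat x^{t+1}$ and $r_{t+1}$.
>
> **Output:** $\hat x^R$.

While $|T_t|\le2s$, an updated QR factorization gives total cost $O(ndR+ns^2)$.

## 4. Convergence Analysis

**Assumption 1.** *We have $s\to\infty$, $s+\log d=o(n)$, and $s\le d^{1-\gamma}$ for a fixed $\gamma>0$.*

Throughout, $e_t=\|x_{S\setminus T_t}\|^2$, $\tau_t^2=\sigma^2+e_t$, and $\beta=s\log d/n$.

### 4.1. Convergence Property of Stagewise Pursuit

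The first lemma controls the reuse of the same data over as many as $d$ rounds.

**Lemma 1.** *Under Assumption 1, consider a stagewise pursuit and let $R\le d$. There are random vectors $Z_t$ such that w.h.p. the following hold uniformly over all $t\le R$ with $|T_t\setminus S|\le s/\log d$.*

*(i) $\|r_t\|=(1+o(1))\sqrt n\,\tau_t$ and $\|\hat x^t-x\|^2\le e_t+C(s/n)\tau_t^2$.*

*(ii) If $\tau_t>0$, there is $g_t=(1+o(1))\sqrt n/\tau_t$ such that $a_j^Tr_t/\|r_t\|=g_tx_j+Z_{t,j}$ for all $j\notin T_t$.*

*(iii) $\max_{j\in S}Z_{t,j}^2\le12\log(s(R+1))$ and $\sum_{j\in S}Z_{t,j}^2=o(n)$.*

*Moreover, if $\sum_{t<R}e^{-\lambda_t^2/2}\le p$ in every run, then $\mathbb E|T_R\setminus S|\le dp$.*

**Definition 2** (Peeling sets). *For $m>0$, let $V_0(m)=S$ and*

$$V_{t+1}(m)=\Big\{j\in V_t(m):\ x_j^2\le\frac{\sigma^2+\|x_{V_t(m)}\|^2}{m}\Big\}.$$

These sets are constant from $t=s$ on.

**Theorem 1.** *Fix $\theta\in(0,1/2)$ and $0<c_-<(\sqrt{1+\theta}+\sqrt{12\theta})^{-2}$. Suppose Assumption 1 holds and $n\le d^\theta$. Then w.h.p. the stagewise pursuit with $\lambda_t=\sqrt{2(1+\theta)\log d}$ satisfies*

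$$T_t\subseteq S,\qquad S\setminus T_t\subseteq V_t\Big(\frac{c_-n}{2\log d}\Big)\qquad\text{for all }t\le s.$$

### 4.2. Convergence Property of Algorithm 1

**Theorem 2.** *Fix $\eta\in(0,1/4]$. Suppose Assumption 1 holds and $n\ge2(1+4\eta)^2s_{\rm e}\log(d/s)$. Then w.h.p., for all $1\le t\le d$, Algorithm 1 satisfies $|T_t|\le2s$ and*

$$\|\hat x^t-x\|^2\le\Big(\frac{C\beta}{t}\Big)^t\|x\|^2+C\,\frac{\sigma^2s\log d}{n}. \tag{5}$$

*If $\sigma=0$, then also $\hat x^{2s}=x$.*

The optimization error in (5) decays factorially, and the statistical error has the usual order. No lower bound on the smallest nonzero entry is required. The factorial appears because slow progress in one round forces many support indices to be found soon afterwards, and only $s$ are available.

## 5. Lower Bounds

The results of this section hold for every thresholding algorithm, even one that knows $\sigma$ and the list of nonzero values of $x$.

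### 5.1. The Deletion Lemma

A basis vector that has not been returned can be removed from the oracle without changing the run so far. Removed support vectors then act as noise, which hides smaller coordinates.

For disjoint $J,W\subseteq S$, let $E(J,W)$ be the event that, for some $t\ge1$,

$$|T_t|\le K,\qquad T_{t-1}\cap W=\emptyset,\qquad J\subseteq T_t.$$

**Lemma 2.** *Let $0<\eta\le1/8$ and $D=\lceil n/\eta^2\rceil$. Suppose $s+D\le d/2$, $K\le d/4$, $J\neq\emptyset$, and $\sigma^2+\|x_W\|^2>0$. Put*

$$\ell=\log\frac d{2K},\qquad \Delta^2=\Big(\frac{1+\eta}{1-2\eta}\Big)^2\frac{n\|x_J\|^2}{2(\sigma^2+\|x_W\|^2)}.$$

*Then, for an absolute constant $C$,*

$$\mathbb P(E(J,W))\le Ce^{4KD/d}\Big[\exp\Big(-\big(\sqrt{|J|\ell}-\Delta\big)_+^2\Big)+2e^{-\eta^2n/2}\Big].$$

The number of calls does not appear in this bound.

### 5.2. Optimality for Each Signal

**Theorem 3.** *Fix $\theta\in(0,1/2)$ and $c_+>(\sqrt{1-\theta}-\sqrt\theta)^{-2}$. Suppose Assumption 1 holds and $n,K\le d^\theta$. Then w.h.p.*

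$$S\setminus T_t\supseteq V_t\Big(\frac{c_+n}{2\log d}\Big)\qquad\text{for all }t\text{ with }|T_t|\le K.$$

Both $c_-$ and $c_+$ can be taken arbitrarily close to 1 as $\theta\to0$. So let $n,K=d^{o(1)}$ and fix $\delta>0$. Every support index that an algorithm finds in $t$ calls from $n$ measurements is then w.h.p. found in $t$ calls by stagewise pursuit from $(1+\delta)n$ measurements. In this regime, unlimited intermediate computation is worth only a vanishing fraction of the data.

### 5.3. The Sharp Sample Threshold

**Theorem 4.** *Fix $\delta\in(0,1)$, and let $V^*$ attain the maximum in (3). Suppose $s_{\rm e}\to\infty$, $s\le K=o(d)$, and $\log(s/s_{\rm e})=o(\log(d/K))$. If*

$$n\le n_0:=\lfloor(2-\delta)s_{\rm e}\log(d/K)\rfloor,$$

*then, for large $d$, with probability at least $1-e^{-cn_0}$,*

$$\|x_{S\setminus T_t}\|^2\ge(1-\delta)\|x_{V^*}\|^2\qquad\text{for all }t\text{ with }|T_t|\le K.$$

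For flat signals, almost none of the signal is found. In particular, if $s\to\infty$ and $s=o(d)$, recovery from $O(s)$ measurements requires revealing $\Omega(d)$ coordinates. By a union bound, the failure persists across $e^{cn_0/2}$ separate runs on the same data, each with its own seed, tuning and budget.

For flat signals, the dependence on $K$ is exact.

**Proposition 1.** *Fix $\delta,\gamma>0$. Let $x$ be flat, $\sigma=0$, $s\to\infty$, $2s\le K\le d^{1-\gamma}$, and $n\ge(2+\delta)s\log(d/K)$. Then one call with budget $K$, followed by exhaustive search on the revealed coordinates, gives error $o(\|x\|)$ w.h.p.*

### 5.4. The Optimal Number of Calls

**Theorem 5.** *Let $\sigma=0$ and fix $\gamma>0$. Suppose $s\le K\le d^{1-\gamma}$, $2s\log(d/s)\le n=o(d)$, and $1\le R=o(\min\{s,\beta d/K\})$. There is an $s$-sparse $x$ such that, for every algorithm, w.h.p. either $|T_R|>K$ or*

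$$\|x_{S\setminus T_R}\|^2\ge\Big(\frac{c\beta}{R}\Big)^R\|x\|^2.$$

**Corollary 1.** *Fix $\delta,\gamma>0$. Let $\sigma=0$, $s\to\infty$, and $2s\le K\le d^{1-\gamma}$.*

*(a) Suppose $K=sd^{o(1)}$, $s_{\rm e}\to\infty$, and $s=o(s_{\rm e}\log d)$. Exact recovery within budget $K$ is achievable w.h.p. if $n\ge(2+\delta)s_{\rm e}\log(d/s)$. It has vanishing probability if $n\le(2-\delta)s_{\rm e}\log(d/s)$.*

*(b) Suppose $(2+\delta)s\log(d/s)\le n=O(s\log d)$, $\varepsilon\to0$, and $\log(1/\varepsilon)\le\min\{s,d/K\}$. The least number of calls that achieves error $\varepsilon\|x\|$ within budget $K$, w.h.p. for each $s$-sparse $x$, is*

$$(2+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

## 6. Conclusions and Future Work

We determined how many measurements and how many thresholding operations are needed when all other computation is free. Least squares on the selected support, with suitable thresholds, attains both limits.

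The results concern Gaussian designs and hold for each fixed signal. They are oracle bounds and do not cover all polynomial-time methods. For example, an algorithm that applies a nonlinear map with dense output, or that eventually selects most coordinates, lies outside the budget. Natural next questions are the signal-by-signal law for $s\ge\sqrt d$, and the analogous count of singular value truncations in low-rank recovery.

## Appendix A. Proofs for Section 4

We use $\mathbb P(|N(0,1)|>\lambda)\le e^{-\lambda^2/2}$ and the following standard bounds [26]. Let $G$ be a standard Gaussian $h\times k$ matrix with $k\le h$, and let $g\sim N(0,I_h)$. Each of the events

$$\sigma_{\min}(G)<\sqrt h-\sqrt k-u,\qquad \sigma_{\max}(G)>\sqrt h+\sqrt k+u,\qquad\|g\|>\sqrt h+u \tag{A1}$$

has probability at most $e^{-u^2/2}$.

### A.1. Proof of Lemma 1

Treat the noise as a column that is never selected. Thus $\bar A=[a_0,A]$, $\bar x=(\sigma,x)$, and $y=\bar A\bar x$. Let $\bar x^{(t)}$ be $\bar x$ with its entries in $T_t$ set to zero, so that $\|\bar x^{(t)}\|=\tau_t$.

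**False selections.** Fix $j\notin S$ and run the pursuit without column $j$, keeping the same threshold rule. This run is independent of $a_j$, and it agrees with the true run until $j$ is selected. Conditioning on it gives $\mathbb P(j\in T_R)\le p$. Summing over $j$ proves the last claim.

**Part (i).** At most $2^s(d+1)^{s/\log d}\le e^{3s}$ sets $T$ satisfy $|T\setminus S|\le s/\log d$, and each has size at most $2s$. For a fixed such $T$, write $y-A_Tx_T=\tau g$, where $\tau^2=\sigma^2+\|x_{S\setminus T}\|^2$ and $g\sim N(0,I_n)$ is independent of $A_T$. Let $P$ project onto the range of $A_T$.

Apply (A1) with $u=3\sqrt s$ and take a union bound. W.h.p., for all such $T$,

$$\|(I-P)g\|=\sqrt n+O(\sqrt s),\qquad\|Pg\|\le5\sqrt s,\qquad\sigma_{\min}(A_T)\ge\sqrt n/2.$$

The residual is $\tau(I-P)g$, and the fitting error on $T$ is $\tau A_T^\dagger g$. This proves (i).

**An exact representation.** While $r_t\ne0$, put $\hat r_t=r_t/\|r_t\|$ and $c_t=\|r_t\|/\|r_{t-1}\|$, with $c_0=0$. The supports are nested, so $\langle r_t,r_i\rangle=\|r_t\|^2$ for $i\le t$. Hence $\hat r_t-c_t\hat r_{t-1}$ is orthogonal to $Q_{t-1}=\operatorname{span}(r_0,\dots,r_{t-1})$. We can therefore write

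$$\hat r_t=c_t\hat r_{t-1}+\sqrt{1-c_t^2}\,q_t,$$

where $q_t\perp Q_{t-1}$ is a unit vector whenever $c_t<1$. Let $\Pi_t$ project onto

$$X_t=\{v\in\mathbb R^{d+1}:v_{T_t}=0,\ \langle v,\bar x\rangle=0\}.$$

These subspaces decrease with $t$.

We expose $\bar A$ gradually. At the start of round $t$, only its component in $Q_{t-1}^\perp\otimes X_t$ is unexposed. The exposed part determines $y$ and $A_{T_t}$, and hence $r_t,c_t,q_t,\lambda_t$. If $c_t<1$, we expose $\Pi_t\bar A^Tq_t$. Now $\bar A^Tr_t$ is determined, and so is $T_{t+1}$. We then expose the newly selected columns.

Each step observes a Gaussian vector on a subspace determined by the past. By induction, the unexposed component remains conditionally standard Gaussian. In particular, $\Pi_t\bar A^Tq_t$ is standard Gaussian on $X_t$ given the past.

With fresh standard Gaussian vectors $\zeta_t$, define $Z_{-1}=0$ and

$$\xi_t=\Pi_t\bar A^Tq_t+(I-\Pi_t)\zeta_t,\qquad Z_t=c_tZ_{t-1}+\sqrt{1-c_t^2}\,\xi_t.$$

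If $c_t=1$ or $r_t=0$, set $Z_t=Z_{t-1}$. Given the past, $\xi_t$ is standard Gaussian on $\mathbb R^{d+1}$.

Since $\Pi_t\Pi_{t-1}=\Pi_t$, induction gives $\Pi_t\bar A^T\hat r_t=\Pi_tZ_t$. So, outside $T_t$, the vector $\bar A^T\hat r_t-Z_t$ is a multiple of $\bar x^{(t)}$. The identity $\langle\bar x^{(t)},\bar A^T\hat r_t\rangle=\|r_t\|$ determines the multiple:

$$a_j^T\hat r_t=g_tx_j+Z_{t,j}\quad(j\notin T_t),\qquad g_t=\frac{\|r_t\|-\langle\bar x^{(t)},Z_t\rangle}{\tau_t^2}. \tag{A2}$$

**Parts (ii) and (iii).** Fix a set $I$ of $k$ indices, and write $v=1-c_t^2$ and $z=\|Z_{t-1,I}\|^2$. Gaussian integration gives

$$\mathbb E\big[e^{\|Z_{t,I}\|^2/4}\mid\text{past}\big]=(1-v/2)^{-k/2}\exp\Big(\frac{(1-v)z}{4(1-v/2)}\Big)\le\exp\Big(\frac z4+v\Big(\frac k2-\frac z8\Big)\Big).$$

The right side is at most $e^{z/4}$ if $z\ge4k$, and at most $e^k$ otherwise. Hence $\mathbb Ee^{\|Z_{t,I}\|^2/4}\le(t+1)e^k$.

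Apply Markov's inequality and a union bound over $t\le R$. With $I=\{j\}$, the first bound in (iii) fails with probability at most $e\,s(R+1)^2(s(R+1))^{-3}=o(1)$. With $I=S\cup\{0\}$, except with probability $e^{-s-1}$,

$$\max_{t\le R}\|Z_{t,I}\|^2\le8(s+1)+8\log(R+1)=o(n).$$

This proves (iii) and gives $|\langle\bar x^{(t)},Z_t\rangle|=o(\sqrt n\,\tau_t)$. Part (ii) follows from (i) and (A2). ∎

### A.2. Proof of Theorem 1

Apply Lemma 1 with $R=s$. The expected number of false selections is at most $sd^{-\theta}\le s/n\to0$. By (ii) and (iii), every $j\in S\setminus T_{t+1}$ satisfies

$$g_t|x_j|\le\big(\sqrt{1+\theta}+\sqrt{12\theta}\big)\sqrt{2\log d}.$$

Thus $x_j^2\le\tau_t^2/m$ for $m=c_-n/(2\log d)$ and large $d$. If $S\setminus T_t\subseteq V_t(m)$, then $\tau_t^2\le\sigma^2+\|x_{V_t(m)}\|^2$, so $j\in V_{t+1}(m)$. Induction completes the proof. ∎

### A.3. Proof of Theorem 2

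Apply Lemma 1 with $R=d$. There are at most $\lceil\log d\rceil$ low rounds, so

$$\mathbb E|T_d\setminus S|\le1/d+\lceil\log d\rceil\,s\,(s/d)^{2\eta}=o(s/\log d).$$

Hence w.h.p. $|T_t|\le2s$ and (i)–(iii) hold for all $t\le d$. We work on this event, and put

$$\nu=\frac{60\log d}{n},\qquad q=\frac{20\nu s}{\eta}=O(\beta)=o(\log d).$$

**Step 1: the remaining entries are small.** Since $(\sqrt6+\sqrt{24})^2=54$, after a high round $t$ we have

$$x_j^2\le\nu\tau_t^2\qquad(j\in S\setminus T_{t+1}). \tag{A3}$$

If round $t$ is low, then round $t-1$ was high and $\tau_{t-1}^2\le5\tau_t^2$ by (i). So

$$x_j^2\le5\nu\tau_t^2\qquad(j\in S\setminus T_t). \tag{A4}$$

In both cases,

$$e_{t+1}\le5\nu s\,\tau_t^2. \tag{A5}$$

**Step 2: low rounds find many indices.** Consider a low round $t$ with $\tau_t^2>2\sigma^2/\eta$. Call $j\in S\setminus T_t$ *large* if $x_j^2>\tau_t^2/((1+\eta)^2s_{\rm e})$.

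By (3), the other indices of $S\setminus T_t$ carry energy at most $\tau_t^2/(1+\eta)^2\le(1-\eta)\tau_t^2$. The large indices therefore carry energy at least $\eta\tau_t^2/2$. By (A4), there are at least $\eta/(10\nu)$ of them.

Each large index satisfies

$$g_t|x_j|\ge(1-o(1))\frac{1+4\eta}{1+\eta}\sqrt{2\log(d/s)}\ge(1+2\eta)\sqrt{2\log(d/s)}.$$

It is missed only if $Z_{t,j}^2\ge2\eta^2\gamma\log d$. By (iii), this happens for $o(n/\log d)=o(1/\nu)$ indices. So the round finds at least $\eta/(20\nu)$ new support indices, and there are at most $q$ such rounds.

**Step 3: factorial decay.** We claim that, for $0\le t<d$,

$$\tau_t^2\le\max\{2\sigma^2/\eta,\ 2(8q/t)^t\|x\|^2\}, \tag{A6}$$

where any factor with exponent zero equals 1.

Suppose $\tau_t^2>2\sigma^2/\eta$. The sequence $\tau_i$ is nonincreasing, so at most $q$ of the rounds $0,\dots,t$ are low. In particular, the cap on low rounds has not been reached. Also $\tau_i^2\le2e_i$ for $i\le t$. By (A5),

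$$\tau_{i+1}^2\le\min\{1,q\}\,\tau_i^2\qquad(i<t). \tag{A7}$$

Call $i\le t-2$ *regular* if rounds $i,i+1,i+2$ are all high. For regular $i$, the schedule implies $\|r_{i+2}\|\le\|r_{i+1}\|/2$, and hence $\tau_{i+2}^2\le\tau_{i+1}^2/2$. Let $k_{i+1}$ be the number of support indices found in round $i+1$. By (A3),

$$\tau_{i+1}^2\le2(\tau_{i+1}^2-\tau_{i+2}^2)\le2\nu k_{i+1}\tau_i^2\le q\,\frac{k_{i+1}}s\,\tau_i^2. \tag{A8}$$

Let $p$ be the number of regular indices. Then $t-p\le1+3q\le4\max\{1,q\}$, so $\min\{1,q\}\le4q/(t-p)$ when $t>p$. Multiply (A8) over the regular indices and (A7) over the others. Since $\sum_ik_i\le s$, the arithmetic–geometric mean inequality gives

$$\frac{\tau_t^2}{\tau_0^2}\le\Big(\frac qp\Big)^p\Big(\frac{4q}{t-p}\Big)^{t-p}\le\Big(\frac{8q}t\Big)^t.$$

The last step uses $p^p(t-p)^{t-p}\ge(t/2)^t$. As $\tau_0^2\le2\|x\|^2$, this proves (A6).

**Step 4: conclusion.** Apply (A5) and (A6) at time $t-1$, and use $t^t\le e^t(t-1)^{t-1}$. This gives $e_t\le(C\beta/t)^t\|x\|^2+C\beta\sigma^2$. Part (i) then yields (5).

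Finally, let $\sigma=0$ and $\tau_t>0$. A high round that finds no support index leaves $\tau_t$ unchanged, so by (i) it is followed by a low round. By Step 2, every low round finds a support index. Thus $\tau_{2s}=0$, and (i) gives $\hat x^{2s}=x$. ∎

## Appendix B. Proofs for Section 5

### B.1. Proof of Lemma 2

Given $U$, the matrix $B=AU^T$ is standard Gaussian. Hence $B$ and $U$ are independent.

**Step 1: deletion.** Choose a uniform $D$-subset $N$ of $S^c$, independently of everything else, and let $M=W\cup N$. The *reduced run* uses the same input $(B,y)$ and the same randomness, but its oracle ignores $u_j$ for $j\in M$. Let $T'_t$ be its revealed sets. Let $E'$ be the event that $J\subseteq T'_t$ and $|T'_t|\le K$ for some $t$.

Suppose $E(J,W)$ first occurs at time $t$, and $N\cap T_{t-1}=\emptyset$. The two runs then have the same first $t-1$ answers and make the same $t$-th call. Deletion cannot worsen the rank of a remaining vector, so $T'_t\supseteq T_t\setminus M\supseteq J$. Each deleted vector in the original $t$-th answer was new, and is replaced by at most one vector. Hence $|T'_t|\le|T_t|$, and $E'$ occurs.

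Given the original run, $N$ avoids $T_{t-1}$ with probability at least $(1-2K/d)^D\ge e^{-4KD/d}$. Therefore

$$\mathbb P(E(J,W))\le e^{4KD/d}\,\mathbb P(E'). \tag{B1}$$

It remains to bound $\mathbb P(E')$ for each fixed $N$.

**Step 2: the deleted signal acts as Gaussian noise.** Let $\mathcal G$ be generated by $B$, the vectors $(u_j)_{j\notin M}$, the labels, and the algorithm's randomness. The event $E'$ is determined by $\mathcal G$ and $y$.

The subspace $Y=\operatorname{span}(u_j:j\in M)$ is $\mathcal G$-measurable, being the orthogonal complement of the other basis vectors. Its dimension is $h=|M|\ge64n$. Given $\mathcal G$, the vector $z=\sum_{j\in W}x_ju_j$ is uniform on the sphere of radius $\|x_W\|$ in $Y$, and

$$y=A_{S\setminus W}x_{S\setminus W}+Bz+\sigma a_0.$$

The term $Bz$ depends only on the projection of $z$ onto an $n$-dimensional subspace of $Y$.

We now use the classical comparison of spherical and Gaussian marginals (cf. [25]). Let $f_k$ be the $\chi_k^2$ density. Relative to $N(0,I_n)$, the first $n$ coordinates of a uniform point on the sphere of radius $\sqrt h$ in $\mathbb R^h$ have density

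$$\xi\mapsto f_{h-n}(h-\|\xi\|^2)/f_h(h).$$

By Stirling's formula, $\sup f_{h-n}\le C/\sqrt{h-n}$ and $f_h(h)\ge c/\sqrt h$. So this density is bounded by an absolute constant.

Consequently, replacing $z$ by a Gaussian vector with covariance $(\|x_W\|^2/h)I_Y$ gives $\mathbb P(E')\le C\,\mathbb P_1(E')$. If $W=\emptyset$, no replacement is needed. Under $\mathbb P_1$, the law of $\mathcal G$ is unchanged and

$$y\mid\mathcal G\sim N(A_{S\setminus W}x_{S\setminus W},\Sigma),\qquad\Sigma=\frac{\|x_W\|^2}{h}A_MA_M^T+\sigma^2I.$$

Here $A_MA_M^T=BP_YB^T$ is $\mathcal G$-measurable, where $P_Y$ projects onto $Y$.

**Step 3: exchangeability.** Define $\mathbb P_0$ in the same way, but subtract $\mu=A_Jx_J$ from the conditional mean of $y$. Let $I=J\cup(S^c\setminus N)$, so that $|I|\ge d/2$.

The law $\mathbb P_0$ is invariant under permutations of the labelled vectors indexed by $I$. Such a permutation does not change what the algorithm sees. The largest set $T'_t$ of size at most $K$ is therefore equally likely to contain each $|J|$-subset of $I$. Thus

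$$\mathbb P_0(E')\le\binom K{|J|}\Big/\binom{|I|}{|J|}\le e^{-|J|\ell}.$$

**Step 4: change of measure.** Let $F\in\mathcal G$ be the event

$$\|\mu\|\le(1+\eta)\sqrt n\,\|x_J\|,\qquad A_MA_M^T\succeq(1-2\eta)^2h\,I.$$

Since $\sqrt n\le\eta\sqrt h$, (A1) gives $\mathbb P(F^c)\le2e^{-\eta^2n/2}$. On $F$ we have $\mu^T\Sigma^{-1}\mu\le2\Delta^2$. So, on $F$, the likelihood ratio $\Lambda=d\mathbb P_1/d\mathbb P_0$ satisfies $\mathbb E_0[\Lambda^p\mid\mathcal G]\le e^{p(p-1)\Delta^2}$ for $p>1$. Hölder's inequality gives

$$\mathbb P_1(E'\cap F)\le\exp\big(-(1-1/p)|J|\ell+(p-1)\Delta^2\big).$$

If $\Delta<\sqrt{|J|\ell}$, the choice $p=\sqrt{|J|\ell}/\Delta$ makes the exponent $-(\sqrt{|J|\ell}-\Delta)^2$. Otherwise we use the trivial bound 1. Combining this with Step 2 and (B1) proves the lemma. ∎

### B.2. Proof of Theorem 3

Let $m=c_+n/(2\log d)$, which tends to infinity, and write $V_t=V_t(m)$. For $j\in V_1$, take the smallest of the nested sets $V_{t-1}$ for which $j\in V_t$, and remove $j$ from it to obtain $W_j$. By Definition 2,

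$$\sigma^2+\|x_{W_j}\|^2\ge(m-1)x_j^2.$$

Suppose the conclusion first fails at time $t\ge1$, with $j\in T_t\cap V_t$. Then $T_{t-1}$ avoids $V_{t-1}\supseteq W_j$, so $E(\{j\},W_j)$ occurs.

In Lemma 2 we have $\ell\ge(1-\theta-o(1))\log d$ and

$$\Delta\le\frac{1+\eta}{1-2\eta}\sqrt{\frac{(1+o(1))\log d}{c_+}}.$$

For a sufficiently small fixed $\eta$, this gives $\sqrt\ell-\Delta\ge\sqrt{\theta\log d}$. Also $KD/d=O(d^{2\theta-1})\to0$. Summing over $j$ bounds the failure probability by $Cs(d^{-\theta}+2e^{-\eta^2n/2})=o(1)$. ∎

### B.3. Proof of Theorem 4

An algorithm can discard measurements, so we may assume $n=n_0$. Then $n\le2K\log(d/K)=o(d)$, and Lemma 2 applies for any fixed $\eta$. Let $b=\lceil\delta's_{\rm e}\rceil$ for a small fixed $\delta'\le\delta$.

Suppose $|T_t\cap V^*|\ge b$ at some time within budget, and take the first such $t$. Choose a $b$-set $J$ with

$$T_{t-1}\cap V^*\subseteq J\subseteq T_t\cap V^*.$$

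Then $E(J,V^*\setminus J)$ occurs.

For every $b$-subset $J$ of $V^*$, (3) gives $\|x_J\|^2/\|x_{V^*\setminus J}\|^2\le b/(s_{\rm e}-b)$. Choosing $\eta$ and $\delta'$ small in terms of $\delta$, we obtain $\Delta^2\le(1-\delta/4)b\ell$ for large $d$. Since $b\ell=\Theta(n)$ and $KD/d=o(n)$, each of these events has probability $e^{-\Omega(n)}$.

The number of choices of $J$ is at most $(es/b)^b=e^{o(n)}$, by the assumption on $s/s_{\rm e}$. Hence, with probability at least $1-e^{-cn}$, we have $|T_t\cap V^*|<\delta s_{\rm e}$ at all times within budget. These indices carry energy at most $\delta s_{\rm e}\|x_{V^*}\|_\infty^2=\delta\|x_{V^*}\|^2$. ∎

### B.4. Proof of Proposition 1

Request the $K$ largest values of $|a_j^Ty|/\|y\|$, and put $\lambda^2=(2+\delta/2)\log(d/K)$. The expected number of indices outside $S$ whose value exceeds $\lambda$ is at most $d(K/d)^{1+\delta/4}=o(K)$. Since $s\le K/2$, w.h.p. every index whose value exceeds $\lambda$ is returned.

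For $j\in S$, conditionally on $y$, the statistic $a_j^Ty/\|y\|$ is Gaussian with variance at most 1 and mean $x_j\|y\|/\|x\|^2$. W.h.p. this mean has magnitude $(1+o(1))\sqrt{n/s}$. So each $j\in S$ is missed with probability $o(1)$, and Markov's inequality gives $\|x_{S\setminus T_1}\|=o(\|x\|)$ w.h.p.

Let $\hat x$ be the best $s$-sparse fit supported in $T_1$. Comparing it with $x_{T_1}$, and using $\sigma_{\max}(A_S)\le2\sqrt n$, gives

$$\|A(\hat x-x)\|\le\|Ax_{S\setminus T_1}\|=o(\sqrt n\,\|x\|).$$

For a standard Gaussian $n\times k$ matrix $G$ with $2\le k\le n/2$, and for $c\le1/(2e)$, [27, Proposition A.3] implies $\mathbb P(\sigma_{\min}(G)\le c\sqrt n)\le(2ec)^{n/2}$. There are at most $d^{2s}\le e^{n/\gamma}$ supports of size $2s$. For a small fixed $c$, a union bound therefore gives $\|Av\|\ge c\sqrt n\|v\|$ for all $2s$-sparse $v$ w.h.p. Taking $v=\hat x-x$ completes the proof. ∎

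### B.5. Proof of Theorem 5

Let $b=\lfloor s/(2R+2)\rfloor$, which tends to infinity, and let $\rho=b\ell/(5n)$. The hypotheses give $\ell=\Theta(\log d)$, $b\ell\le n/8$, and $c\beta/R\le\rho\le1/40$.

Choose disjoint sets $S_0,\dots,S_R$ of size $2b$. Put $x_j=\rho^{t/2}$ on $S_t$, and $x_j=0$ elsewhere. Then $\|x\|^2\le4b$.

We claim that w.h.p. $|T_t\cap S_t|<b$ for every $t\le R$ within budget. This holds at $t=0$. If it first fails at time $t$, then $E(J,W)$ occurs for some $b$-sets $J\subseteq S_t$ and $W\subseteq S_{t-1}$.

Apply Lemma 2 with $\eta=1/8$, so that $D=64n$ and $\Delta^2=9n\rho/8\le b\ell/4$. There are at most $R\,16^b$ pairs $(J,W)$. The failure probability is therefore at most

$$CR\,16^b\,e^{256Kn/d}\big(e^{-b\ell/4}+2e^{-n/128}\big).$$

The expression in parentheses is at most $3e^{-b\ell/16}$. The preceding factors are $e^{o(b\ell)}$, because $b,\ell\to\infty$, $\log R=O(\ell)$, and $Kn/d=o(\beta n/R)=o(b\ell)$. This proves the claim.

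If $|T_R|\le K$, more than $b$ indices of $S_R$ are unrevealed. Hence $\|x_{S\setminus T_R}\|^2\ge b\rho^R\ge(\rho/4)^R\|x\|^2$. ∎

### B.6. Proof of Corollary 1

In (a), $\log(d/K)=(1+o(1))\log(d/s)$ and $\log(s/s_{\rm e})=O(\log\log d)$. Theorem 4 gives the lower bound. Above the threshold Assumption 1 holds, so Theorem 2 with small $\eta$ gives the upper bound.

In (b), $\beta=\Theta(1)$. By Theorems 2 and 5, the optimal worst-case squared relative error is $\exp(-R\log R+O(R))$ whenever $R=o(\min\{s,d/K\})$. This range includes every $R$ of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Equating the error to $\varepsilon^2$ gives the result. ∎
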